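\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\curl}{\nabla\times}
\newcommand{\imp}{\mathrm{imp}}
\newcommand{\en}[2]{\Vert #1\Vert_{\imp,\kappa,#2}}
\newcommand{\lt}[2]{\Vert #1\Vert_{0,#2}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short convergence proof for a hybrid Schwarz method]
{A short convergence proof for a hybrid two-level Schwarz method for
time-harmonic Maxwell equations with absorption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
We give a short proof of the convergence theorem of Li and Hu for their
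hybrid two-level weighted Schwarz preconditioner. The setting is that of
N\'ed\'elec elements of fixed order $p$, wave number $\kappa$, mesh size
$h\sim\kappa^{-1-\gamma}$, absorption $\epsilon\sim\kappa^{1+\alpha}$, and
uniformly star-shaped, finitely overlapping subdomains of size
$H\sim\kappa^{-\beta}$, with $0\le\alpha\le\beta\le1$ and $0<\gamma\le1$. If
$\kappa h+\kappa H(\kappa h)^p$ is sufficiently small, the preconditioned
operator differs from the identity by
$O(\rho\kappa^{2-\alpha-\beta+\gamma/2})$, where $\rho$ is the tolerance of
the coarse space. We show that this mesh condition follows from the implicit
resolution hypothesis of the original proof, so the theorem is recovered with
the same exponent. The stability theory of the continuous impedance problem and
the discrete inf-sup condition are replaced by one explicit test function, the
interpolated curl of a free-space potential.

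\section{Introduction}

On a bounded Lipschitz polyhedron $\Omega\subset\mathbb R^3$ with outward unit
normal $\V n$, we study the problem
\begin{equation}\label{eq:maxwell}
\left\{\begin{aligned}
&\curl(\curl\V E)-(\kappa^2+\ii\epsilon)\V E=\V J&&\text{in }\Omega,\\
&(\curl\V E)\times\V n-\ii\kappa\V E_T=\V g&&\text{on }\partial\Omega.
\end{aligned}\right.
\end{equation}
Here $\V E_T=(\V n\times\V E)\times\V n$, and the regime of interest is a large
wave number $\kappa$ with an absorption $\epsilon$ much smaller than $\kappa^2$.

For $\epsilon\sim\kappa^2$, two-level Schwarz methods for \eqref{eq:maxwell}
were analyzed in \cite{BDGST}. Smaller absorption matters because it yields good
preconditioners for the problem with $\epsilon=0$ \cite{Spence25}. One-level
methods with impedance subproblems were studied in \cite{GSZ} for the Helmholtz
equation and in \cite{CGSY} for Maxwell equations. For the Helmholtz equation,
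they have been combined with coarse spaces of local harmonic functions in
\cite{HL,MASZ,FGLW}.

Li and Hu \cite{LH} carried the method of \cite{HL} over to \eqref{eq:maxwell}.
Their main result, \cite[Theorem 5.6]{LH}, concerns
$\epsilon\sim\kappa^{1+\alpha}$, star-shaped subdomains of size
$H\sim\kappa^{-\beta}$ with finite overlap, and a sufficiently fine mesh of size
$h\sim\kappa^{-1-\gamma}$, where $0\le\alpha\le\beta\le1$ and $0<\gamma\le1$. It
bounds the norm and the field of values of the preconditioned operator uniformly
when the coarse space tolerance $\rho$ makes
$\rho\kappa^{2-\alpha-\beta+\gamma/2}$ small. Most of the work goes into a
discrete inf-sup condition on the subdomains \cite[Section 3]{LH}. This takes a
Rellich-type estimate for the continuous impedance problem on smooth domains,
its extension to non-solenoidal sources and to polyhedra, a regular
decomposition, and a Schatz-type argument. The continuous estimates rest in turn
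on the regularity and domain approximation arguments of \cite{HMP}. We know of
no other proof of the theorem.

The present proof omits these steps. The error $\V z$ of a local solve has only
boundary data, so the imaginary part of its equation already bounds $\V z_T$.
We may therefore test the equation with a field that satisfies no boundary
condition at all. We take $\curl\V U$, where $\V U$ is the free-space Helmholtz
potential of an extension of $\curl\V z$. One integration by parts then
expresses $\Vert\curl\V z\Vert^2$ through boundary terms and an interpolation
error. Since $\V U$ is a convolution, all bounds on it come from Plancherel's
theorem. The inf-sup condition for general data is neither used nor reproved.

Both proofs need the mesh to resolve the local problems. The statement of
\cite[Theorem 5.6]{LH} does not repeat this hypothesis, but its proof invokes
\cite[Corollary 3.7]{LH}. That result requires $\kappa h$ and an adjoint
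approximability constant $\eta$ to be sufficiently small (Theorem 3.5 and
Assumption 3.1 there). We ask instead that $\kappa h+\kappa H(\kappa h)^p$ be
sufficiently small, where $p$ is the order of the elements. This is explicit,
and it is implied by the hypothesis of \cite{LH}. Remark \ref{rem:free} lists
ranges of the exponents in which no such hypothesis is needed.

Several ingredients are known. The reduction of the theorem to a bound on the
local errors is due to Hu and Li \cite{HL,LH}. For the continuous Helmholtz
impedance problem, controlling the traces by the imaginary part and the interior
by free-space potentials is the method of \cite[Section 2.1]{EM} and
\cite{Spence14}. The truncated kernel and the frequency splitting come from
Melenk and Sauter \cite[Lemma 3.5]{MS}. The field $\V U$ is a classical Hertz
potential, and interpolating a vector potential of a discrete curl is the usual
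route to discrete Friedrichs inequalities \cite{ABDG}. Our contribution is to
apply these devices directly to the discrete local error.

Section \ref{sec:prelim} collects notation and standard inequalities.
Section \ref{sec:stab} proves the local stability estimate. We recall the
preconditioner in Section \ref{sec:prec} and prove the theorem in
Section \ref{sec:conv}. Appendix \ref{sec:app} serves only to compare the two
resolution hypotheses.

\section{Preliminary}\label{sec:prelim}

\subsection{Notations}
We write $(\cdot,\cdot)_G$ and $\langle\cdot,\cdot\rangle_{\Gamma}$ for the
$L^2$ products on a domain $G$ and a surface $\Gamma$; they are antilinear in
the second argument. The norm and seminorm of $H^j(G)$ are
$\Vert\cdot\Vert_{j,G}$ and $|\cdot|_{j,G}$, and $G$ is omitted when it is
$\mathbb R^3$. The norm $\en{\cdot}{G}$ is induced by
\[
(\V v,\V w)_{\imp,\kappa,G}=(\curl\V v,\curl\V w)_G+\kappa^2(\V v,\V w)_G
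+\kappa\langle\V v_T,\V w_T\rangle_{\partial G}.
\]
Let $\mathcal T_h$ be a shape-regular, quasi-uniform tetrahedral mesh of
$\Omega$. For a union $G$ of elements, $V_h(G)$ is the N\'ed\'elec space of the
first kind and fixed order $p\ge1$, and $\V r_h$ is its canonical interpolation
operator \cite[Section 5.5]{Monk}. The subdomain size is denoted by $H$.

\begin{assumption}\label{as:par}
We have $\kappa\gtrsim1$, $0<\epsilon\le\kappa^2$ and
\[
\epsilon\sim\kappa^{1+\alpha},\qquad H\sim\kappa^{-\beta},\qquad
h\sim\kappa^{-1-\gamma},
\]
with fixed $0\le\alpha\le\beta\le1$ and $0<\gamma\le1$.
\end{assumption}

This combines Assumptions 2.1, 2.2 and 5.1 of \cite{LH} and is in force
throughout. We often use its consequence $\kappa h\lesssim1\lesssim\kappa H$.
Constants, including those hidden in $\lesssim$ and $\sim$, may depend on $p$,
on the exponents, on the mesh regularity and on the constants in the
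assumptions. They do not depend on $\kappa,\epsilon,h,H,\rho$, on the overlap
width or on the individual subdomain.

\subsection{The sesquilinear forms}
Let $k$ be the root of $k^2=\kappa^2-\ii\epsilon$ with $\operatorname{Im}k>0$,
so that $|k|\sim\kappa$. Set
\begin{align*}
b_G(\V v,\V w)&=(\curl\V v,\curl\V w)_G-(\V v,k^2\V w)_G,\\
a_G(\V v,\V w)&=b_G(\V v,\V w)-\ii\kappa\langle\V v_T,\V w_T\rangle_{\partial G}.
\end{align*}
Then $a_\Omega$ is the form of \eqref{eq:maxwell}, and we denote its Galerkin
operator on $V_h(\Omega)$ by $A_\epsilon$. Clearly
$|a_G(\V v,\V w)|\lesssim\en{\V v}{G}\en{\V w}{G}$. Moreover,
\begin{equation}\label{eq:reim}
\begin{aligned}
\operatorname{Re}a_G(\V v,\V v)&=\lt{\curl\V v}{G}^2-\kappa^2\lt{\V v}{G}^2,\\
-\operatorname{Im}a_G(\V v,\V v)&=\epsilon\lt{\V v}{G}^2
+\kappa\lt{\V v_T}{\partial G}^2 .
\end{aligned}
\end{equation}
Adding $2\kappa^2/\epsilon$ times the second line to the first gives
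\begin{equation}\label{eq:coer}
\en{\V v}{G}^2\le\frac{3\kappa^2}{\epsilon}\,|a_G(\V v,\V v)|.
\end{equation}
In particular, every Galerkin problem below has a unique solution.

\subsection{Standard inequalities}
The interpolant $\V r_h\V u\in V_h(G)$ is defined when $\V u\in H^1(G)^3$ and
$\curl\V u$ is piecewise $H^1$. On an element $K$, for $1\le j\le p$ and
$\V u,\curl\V u\in H^j(K)^3$,
\begin{align}
\lt{\V u-\V r_h\V u}{K}+h^{1/2}\lt{\V u-\V r_h\V u}{\partial K}
&\lesssim h^j\big(|\V u|_{j,K}+h|\curl\V u|_{j,K}\big),\label{eq:int0}\\
\lt{\curl(\V u-\V r_h\V u)}{K}&\lesssim h^j|\curl\V u|_{j,K}.\label{eq:int1}
\end{align}
These are the usual Bramble--Hilbert estimates. They hold because, on the
reference element, $\V r_h$ is bounded with respect to the $H^1$ norms of $\V u$
and $\curl\V u$, it reproduces polynomials of degree $p-1$, and
$\curl\V r_h\V u$ is the Raviart--Thomas interpolant of $\curl\V u$; see
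\cite[Sections 5.4 and 5.5]{Monk}.

We call a union $G$ of elements \emph{admissible} if it has diameter at most $H$
and is star-shaped with respect to a ball of radius $\sim H$. Place the origin at
the center of this ball. Then $\V x\cdot\V n\gtrsim H$ on $\partial G$, so the
divergence theorem for $\V x|\V w|^2$ and $\kappa H\gtrsim1$ give
\begin{equation}\label{eq:trace}
\lt{\V w}{\partial G}\lesssim\kappa^{1/2}\lt{\V w}{G}+\kappa^{-1/2}|\V w|_{1,G},
\qquad\V w\in H^1(G)^3 .
\end{equation}
Also, each $\V z\in H(\mathbf{curl};G)$ has an extension
$\widetilde{\V z}\in H(\mathbf{curl};\mathbb R^3)$, supported in
$\{|\V x|\le2H\}$, with
\begin{equation}\label{eq:ext}
\Vert\curl\widetilde{\V z}\Vert_0\lesssim\lt{\curl\V z}{G}+H^{-1}\lt{\V z}{G}
\lesssim\en{\V z}{G}.
\end{equation}
This is the standard extension by reflection. The gauge
$\mu(\V x)=\inf\{t>0:\V x\in tG\}$ has Lipschitz constant $\lesssim H^{-1}$.
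Hence the involution $\Psi(\V x)=\V x/\mu(\V x)^2$, which fixes $\partial G$
pointwise, is uniformly bi-Lipschitz on $\{1/2\le\mu\le2\}$. Outside $G$ one
takes $\widetilde{\V z}=(2-\mu)_+(D\Psi)^t(\V z\circ\Psi)$.

\section{A stability result for problems with boundary data}\label{sec:stab}

In this section $G$ is admissible, and
\[
\vartheta\coloneqq\kappa h+\kappa H(\kappa h)^p .
\]
Fix a smooth function $\theta$ equal to $1$ on $[0,3]$ and to $0$ on
$[4,\infty)$. We truncate the fundamental solution of $-\Delta-k^2$ by setting
\[
\Phi(\V x)=\frac{f(|\V x|)}{4\pi|\V x|},\qquad f(r)=\theta(r/H)e^{\ii kr}.
\]
In polar coordinates one finds that convolution with $\Phi$ is the Fourier
multiplier $m(|\xi|)$, where
\begin{equation}\label{eq:m}
m(s)=\frac1s\int_0^\infty f(r)\sin(sr)\,\mathrm dr .
\end{equation}
The following bounds are a variant of those in \cite[Section 3]{MS}.

\begin{lemma}\label{lem:m}
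For $s\le2\kappa$ we have $|m(s)|\lesssim H/\kappa$. For $s\ge2\kappa$ we have
$|m(s)|\lesssim s^{-2}$ and $|s^2m(s)-1|\lesssim\kappa/s$.
\end{lemma}

\begin{proof}
The function $f''+k^2f=e^{\ii kr}(2\ii kH^{-1}\theta'+H^{-2}\theta'')(r/H)$ is
supported in $[3H,4H]$ and has $L^1$ norm $\lesssim\kappa$. Two integrations by
parts in \eqref{eq:m} therefore give
\[
|(s^2-k^2)m(s)-1|
=\Big|\int_0^\infty(f''+k^2f)\frac{\sin(sr)}{s}\,\mathrm dr\Big|
\lesssim\kappa\min\{H,s^{-1}\}.
\]
Since $|s^2-k^2|\ge|s^2-\kappa^2|$, this proves the claims for $s\le\kappa/2$
and for $s\ge2\kappa$. In between, \eqref{eq:m} gives
$|m(s)|\lesssim H/s\lesssim H/\kappa$ directly.
\end{proof}

We can now construct the test function.

\begin{lemma}\label{lem:test}
Let $\V z\in V_h(G)$ and $Z=\en{\V z}{G}$. There is
$\V U\in H^2(\mathbb R^3)^3$ such that $\V u=\curl\V U$ satisfies
\begin{align}
\curl\V u&=\curl\V z+k^2\V U\quad\text{in }G,\label{eq:pot}\\
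\lt{\curl(\V u-\V r_h\V u)}{G}+\kappa\lt{\V u-\V r_h\V u}{G}
&\lesssim\vartheta Z,\label{eq:err}\\
\kappa\lt{\V U}{\partial G}+\lt{\V r_h\V u}{\partial G}
&\lesssim\kappa^{1/2}HZ.\label{eq:bdry}
\end{align}
\end{lemma}

\begin{proof}
Let $\V B=\curl\widetilde{\V z}$ and $\V U=\Phi*\V B$. Both fields are
divergence free, so $\curl\V u=-\Delta\V U$. Points of $G$ and of
$\operatorname{supp}\V B$ are at most $3H$ apart, so the truncation does not
affect $\V U$ in $G$. Hence $-\Delta\V U-k^2\V U=\V B$ in $G$, which is
\eqref{eq:pot}.

Write $\V u=\V u_1+\V u_2$, where $\V u_1$ contains the frequencies
$|\xi|\le2\kappa$ and $\V u_2$ the others. We have $\Vert\V B\Vert_0\lesssim Z$
by \eqref{eq:ext}. Lemma \ref{lem:m} and Plancherel's theorem yield
\begin{equation}\label{eq:planch}
\begin{aligned}
\kappa\Vert\V U\Vert_0+|\V U|_1&\lesssim HZ,&\qquad
|\V u_1|_j&\lesssim\kappa^jHZ\quad(0\le j\le p+1),\\
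\kappa\Vert\V u_2\Vert_0+|\V u_2|_1&\lesssim Z,&
|\curl\V u_2-\V B|_1&\lesssim\kappa Z.
\end{aligned}
\end{equation}
For the last bound, note that $\curl\V u_2-\V B$ is obtained from $\V B$ by the
multiplier equal to $-1$ for $|\xi|\le2\kappa$ and to $|\xi|^2m(|\xi|)-1$
otherwise.

We claim that $\V e=\V u-\V r_h\V u$ satisfies
\begin{equation}\label{eq:e}
\lt{\curl\V e}{G}+\kappa\lt{\V e}{G}+\kappa h^{1/2}\lt{\V e}{\partial G}
\lesssim\vartheta Z.
\end{equation}
By \eqref{eq:int0} and \eqref{eq:int1} with $j=p$, the contribution of $\V u_1$
is $\lesssim\kappa H(\kappa h)^pZ$. For $\V u_2$ take $j=1$. Apply
\eqref{eq:int1} to $\V u_2-\V z$, which has the same interpolation error as
$\V u_2$ and has curl $\curl\V u_2-\V B$. Apply \eqref{eq:int0} to $\V u_2$
itself, noting that $\V B$ is a polynomial on each $K\subset G$, so that an
inverse inequality gives
\[
h|\curl\V u_2|_{1,K}\lesssim h|\curl\V u_2-\V B|_{1,K}+\lt{\V B}{K}.
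\]
After summing squares over $K$, \eqref{eq:planch} shows that the contribution of
$\V u_2$ is $\lesssim\kappa hZ$. This proves \eqref{eq:e}, and hence
\eqref{eq:err}.

Finally, \eqref{eq:trace} and \eqref{eq:planch} bound
$\kappa\lt{\V U}{\partial G}+\lt{\V u}{\partial G}$ by a multiple of
$\kappa^{1/2}HZ$. The same bound holds for $\lt{\V e}{\partial G}$ by
\eqref{eq:e}, because $\vartheta\lesssim\kappa H(\kappa h)^{1/2}$. This gives
\eqref{eq:bdry}.
\end{proof}

\begin{theorem}\label{thm:stab}
There is a constant $c_*>0$ with the following property. Let $G$ be admissible,
let $\V g\in L^2(\partial G)^3$, and let $\V z\in V_h(G)$ solve
\begin{equation}\label{eq:local}
a_G(\V z,\V w)=\langle\V g,\V w_T\rangle_{\partial G}\qquad\forall\V w\in V_h(G).
\end{equation}
If $\vartheta\le c_*$, then
\begin{equation}\label{eq:stab}
\en{\V z}{G}\lesssim\kappa^{1/2}H\lt{\V g}{\partial G}.
\end{equation}
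\end{theorem}

\begin{proof}
Put $Z=\en{\V z}{G}$ and $M=\lt{\V g}{\partial G}$. Take $\V w=\V z$ in
\eqref{eq:local}. The imaginary and real parts \eqref{eq:reim} give, in turn,
\begin{equation}\label{eq:energy}
\kappa\lt{\V z_T}{\partial G}\le M,\qquad
Z^2\le2\lt{\curl\V z}{G}^2+2M\lt{\V z_T}{\partial G}.
\end{equation}
Let $\V U$ and $\V u$ be as in Lemma \ref{lem:test}. By \eqref{eq:pot} and
Green's formula,
\begin{align*}
b_G(\V z,\V u)
&=\lt{\curl\V z}{G}^2+(\curl\V z,k^2\V U)_G-(\V z,k^2\curl\V U)_G\\
&=\lt{\curl\V z}{G}^2+\langle\V n\times\V z,k^2\V U\rangle_{\partial G}.
\end{align*}
Using \eqref{eq:local} with $\V w=\V r_h\V u$, we obtain
\[
\lt{\curl\V z}{G}^2=b_G(\V z,\V u-\V r_h\V u)
+\langle\V g+\ii\kappa\V z_T,(\V r_h\V u)_T\rangle_{\partial G}
-\langle\V n\times\V z,k^2\V U\rangle_{\partial G}.
\]
The first term on the right is $O(\vartheta Z^2)$ by \eqref{eq:err}. The other
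two are $O(\kappa^{1/2}HMZ)$ by \eqref{eq:bdry} and \eqref{eq:energy}. Insert
this into \eqref{eq:energy}, use
$\lt{\V z_T}{\partial G}\le\kappa^{-1/2}Z\lesssim\kappa^{1/2}HZ$, and cancel a
factor $Z$. The result is
\begin{equation}\label{eq:absorb}
Z\le C_1\big(\kappa^{1/2}HM+\vartheta Z\big)
\end{equation}
with a constant $C_1$, whatever the size of $\vartheta$. The theorem follows
with $c_*=1/(2C_1)$.
\end{proof}

\begin{assumption}[Resolution]\label{as:res}
The mesh satisfies $\kappa h+\kappa H(\kappa h)^p\le c_*$.
\end{assumption}

By Lemma \ref{lem:eta}, this holds whenever $\kappa h$ and the quantity $\eta$
of \cite{LH} are sufficiently small.

\section{The hybrid Schwarz preconditioner}\label{sec:prec}

We recall the construction of \cite[Section 4]{LH}.

\subsection{One level preconditioner}
Let $\overline\Omega=\bigcup_{l=1}^N\overline{\Omega_l}$, where each $\Omega_l$
is a union of elements, and let
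$\Gamma_l=\partial\Omega_l\setminus\partial\Omega$. Assumptions 4.1 and 4.2 of
\cite{LH} read as follows.

\begin{assumption}\label{as:dd}
Each $\Omega_l$ is admissible and meets a uniformly bounded number of the
subdomains.
\end{assumption}

Let $R_l:V_h(\Omega)\to V_h(\Omega_l)$ be the restriction. The prolongation
$E_l:V_h(\Omega_l)\to V_h(\Omega)$ keeps the degrees of freedom in
$\overline{\Omega_l}$ and sets all others to zero. Let $\{\chi_l\}$ be a
Lipschitz partition of unity on $\overline\Omega$ with
$\operatorname{supp}\chi_l\subset\overline{\Omega_l}$. For
$\V v\in V_h(\Omega)$, let $D_l\V v\in V_h(\Omega)$ be the interpolant of
$\chi_l\V v$, formed either with $\V r_h$ or with the point-value variant of
\cite[Appendix A]{LH}. Both are linear, act element by element and reproduce
$V_h(\Omega)$. Hence $D_l\V v$ vanishes outside $\Omega_l$, and
\begin{equation}\label{eq:pu}
\sum_{l=1}^ND_lE_lR_l=I .
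\end{equation}
The local solves $P_l:V_h(\Omega)\to V_h(\Omega_l)$ are given by
\begin{equation}\label{eq:Pl}
a_{\Omega_l}(P_l\V v,\V w)=a_\Omega(\V v,E_l\V w)
\qquad\forall\V w\in V_h(\Omega_l),
\end{equation}
and the one-level preconditioned operator is $\sum_lD_lE_lP_l$.

\subsection{The adaptive coarse space}
Let $V_h(\Gamma_l)=\{\V w_T|_{\Gamma_l}:\V w\in V_h(\Omega_l)\}$. The discrete
Maxwell-harmonic space $V_h^\partial(\Omega_l)$ consists of the solutions of
\eqref{eq:local} on $G=\Omega_l$ with $\V g\in V_h(\Gamma_l)$, extended by zero
to $\partial\Omega_l$. (In \cite{LH} the traces are written as $\V w\times\V n$.
We use $\V w_T$, so that the data represent all functionals of the tangential
trace. Both proofs use only that $V_h^\partial(\Omega_l)$ contains the range of
$P_l-R_l$.)

On $V_h^\partial(\Omega_l)$ consider the Hermitian eigenvalue problem
\[
(D_lE_l\V y,D_lE_l\V w)_{\imp,\kappa,\Omega_l}
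=\lambda(\V y,\V w)_{\imp,\kappa,\Omega_l}
\qquad\forall\V w\in V_h^\partial(\Omega_l).
\]
For $\rho\in(0,1)$, let $\Pi_l^\rho$ be the
$(\cdot,\cdot)_{\imp,\kappa,\Omega_l}$-orthogonal projection onto the span of the
eigenfunctions with $\lambda\ge\rho^2$. Expansion in eigenfunctions gives
\begin{equation}\label{eq:eig}
\en{D_lE_l(I-\Pi_l^\rho)\V z}{\Omega_l}\le\rho\en{\V z}{\Omega_l}
\qquad\forall\V z\in V_h^\partial(\Omega_l).
\end{equation}
The coarse space is
$V_{h,0}^\rho=\sum_lD_lE_l\Pi_l^\rho V_h^\partial(\Omega_l)$. Its Galerkin
projection $P_0:V_h(\Omega)\to V_{h,0}^\rho$ is defined by
$a_\Omega(\V v-P_0\V v,\V w)=0$ for all $\V w\in V_{h,0}^\rho$. The hybrid
preconditioner $B_\epsilon^{-1}$ is determined by
\begin{equation}\label{eq:P}
P_\epsilon^\rho\coloneqq B_\epsilon^{-1}A_\epsilon
=(I-P_0)\sum_{l=1}^ND_lE_lP_l+P_0 .
\end{equation}

\section{The main convergence results}\label{sec:conv}

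\subsection{An auxiliary result}
Let $S_l$ be the union of the elements outside $\Omega_l$ that touch
$\overline{\Omega_l}$. The next lemma uses the scaling argument of
\cite[Lemma 4.4]{HL} and \cite[Lemma 5.4]{LH}. The difference is that we keep
the trace norm of the test function in the final bound.

\begin{lemma}\label{lem:res}
For $\V v\in V_h(\Omega)$, the local error $\V z_l=P_l\V v-R_l\V v$ solves
\eqref{eq:local} on $\Omega_l$ with a datum $\V g_l\in V_h(\Gamma_l)$ such that
\begin{equation}\label{eq:g}
\lt{\V g_l}{\Gamma_l}\lesssim
h^{-1/2}\big(\lt{\curl\V v}{S_l}+\kappa\lt{\V v}{S_l}\big).
\end{equation}
In particular, $\V z_l\in V_h^\partial(\Omega_l)$.
\end{lemma}

\begin{proof}
Let $\V w\in V_h(\Omega_l)$. Subtract $a_{\Omega_l}(R_l\V v,\V w)$ from
\eqref{eq:Pl}. The integrals over $\Omega_l$ and over
$\partial\Omega_l\cap\partial\Omega$ cancel, leaving
\[
a_{\Omega_l}(\V z_l,\V w)=b_{S_l}(\V v,E_l\V w)
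-\ii\kappa\langle\V v_T,(E_l\V w)_T\rangle_{\partial S_l\cap\partial\Omega}
+\ii\kappa\langle\V v_T,(E_l\V w)_T\rangle_{\Gamma_l}.
\]
Both surfaces consist of faces of elements of $S_l$. Inverse inequalities on
these elements and $\kappa h\lesssim1$ give
\[
|a_{\Omega_l}(\V z_l,\V w)|\lesssim
h^{-1}\big(\lt{\curl\V v}{S_l}+\kappa\lt{\V v}{S_l}\big)\lt{E_l\V w}{S_l}.
\]
On $S_l$, the nonzero degrees of freedom of $E_l\V w$ belong to faces in
$\overline{\Gamma_l}$ or to their edges, and they are moments of $\V w_T$ there.
Scaling thus gives $\lt{E_l\V w}{S_l}\lesssim h^{1/2}\lt{\V w_T}{\Gamma_l}$.
Consequently $a_{\Omega_l}(\V z_l,\V w)$ depends only on $\V w_T|_{\Gamma_l}$,
and its $L^2(\Gamma_l)$ Riesz representative $\V g_l\in V_h(\Gamma_l)$ satisfies
\eqref{eq:g}.
\end{proof}

\subsection{Convergence analysis of the preconditioner}

\begin{theorem}[cf.\ {\cite[Theorem 5.6]{LH}}]\label{thm:main}
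Suppose that Assumptions \ref{as:par}, \ref{as:res} and \ref{as:dd} hold, and
put $\sigma=2-(\alpha+\beta)+\gamma/2$. Then
\begin{equation}\label{eq:main}
\en{P_\epsilon^\rho\V v-\V v}{\Omega}\le C\rho\kappa^\sigma\en{\V v}{\Omega}
\qquad\forall\V v\in V_h(\Omega),
\end{equation}
with $C$ independent of $\kappa,\epsilon,h,H,\rho$ and of the overlap width. In
particular, if $\tau\in(0,1)$ and $\rho\kappa^\sigma\le C_0\coloneqq\tau/C$,
then all $\V v\in V_h(\Omega)$ satisfy
\begin{align*}
\en{P_\epsilon^\rho\V v}{\Omega}&\le(1+\tau)\en{\V v}{\Omega},\\
|(\V v,P_\epsilon^\rho\V v)_{\imp,\kappa,\Omega}|&\ge(1-\tau)\en{\V v}{\Omega}^2 .
\end{align*}
\end{theorem}

\begin{proof}
Let $\V z_l$ be as in Lemma \ref{lem:res}. Since $I-P_0$ annihilates the coarse
space, \eqref{eq:pu} and \eqref{eq:P} give
\[
\V y\coloneqq P_\epsilon^\rho\V v-\V v=(I-P_0)\V w,\qquad
\V w\coloneqq\sum_{l=1}^ND_lE_l(I-\Pi_l^\rho)\V z_l .
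\]
Galerkin orthogonality gives $a_\Omega(\V y,\V y)=a_\Omega(\V y,\V w)$. By
\eqref{eq:coer} and continuity,
\[
\en{\V y}{\Omega}\lesssim\frac{\kappa^2}{\epsilon}\en{\V w}{\Omega}.
\]
Each element lies in boundedly many $\Omega_l$. By shape regularity it therefore
also lies in boundedly many $S_l$. Using \eqref{eq:eig}, Theorem \ref{thm:stab}
and \eqref{eq:g} in this order, we find
\[
\en{\V w}{\Omega}^2\lesssim\rho^2\sum_l\en{\V z_l}{\Omega_l}^2
\lesssim\rho^2\kappa H^2\sum_l\lt{\V g_l}{\Gamma_l}^2
\lesssim\rho^2\frac{(\kappa H)^2}{\kappa h}\en{\V v}{\Omega}^2 .
\]
As $(\kappa^2/\epsilon)(\kappa H)(\kappa h)^{-1/2}\sim\kappa^\sigma$, this is
\eqref{eq:main}. The last two claims follow by the triangle and Cauchy--Schwarz
inequalities.
\end{proof}

As in \cite{MASZ}, a contraction estimate gives the GMRES rate directly.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, let $\rho\kappa^\sigma\le C_0$.
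The residuals of GMRES for $B_\epsilon^{-1}A_\epsilon$ in the inner product
$(\cdot,\cdot)_{\imp,\kappa,\Omega}$ satisfy
$\en{\V r^n}{\Omega}\le\tau^n\en{\V r^0}{\Omega}$.
\end{corollary}

\begin{proof}
The minimal residual property gives
$\en{\V r^n}{\Omega}\le\en{(I-P_\epsilon^\rho)^n\V r^0}{\Omega}$. Now apply
\eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:free}
Assumption \ref{as:res} can be omitted from Theorem \ref{thm:main} if
\[
2\beta\le1+\alpha,\qquad\text{or}\qquad p\gamma>1-\beta,
\qquad\text{or}\qquad 2p\gamma\ge1-\alpha .
\]
It suffices to check \eqref{eq:stab}. In the notation of its proof,
\eqref{eq:coer} and \eqref{eq:energy} give $Z\le(3\kappa/\epsilon)^{1/2}M$ on
any mesh. This implies \eqref{eq:stab} in the first case, and in all cases for
bounded $\kappa$. In the second case $\vartheta\to0$ as $\kappa\to\infty$. In
the third case, for large $\kappa$, absorb the term $\kappa hZ$ in
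\eqref{eq:absorb} and use
\[
\kappa H(\kappa h)^pZ\lesssim\kappa^{(1-\alpha)/2-p\gamma}\,\kappa^{1/2}HM .
\]
The third case includes the choice $\gamma=1/(2p)$ of the experiments in
\cite{LH}, for all $0\le\alpha\le\beta\le1$. If all three conditions and
Assumption \ref{as:res} fail, we make no claim. By Lemma \ref{lem:eta},
$\kappa h+\eta$ is then bounded below, so the smallness hypothesis of \cite{LH}
is not available either.
\end{remark}

\appendix
\section{Comparison of the resolution hypotheses}\label{sec:app}

Let $G$ be admissible. In \cite[Section 3]{LH}, the adjoint solution $S^*\V v$
is defined by
\[
a_G(\V w,S^*\V v)=(\V w,k^2\V v)_G
+\ii\kappa\langle\V w_T,\V v_T\rangle_{\partial G}\qquad\forall\V w,
\]
in the space of $H(\mathbf{curl};G)$ fields with $L^2$ tangential trace. The
hypothesis made there is that $\kappa h$ and
\[
\eta=\eta(V_h(G))=\sup_{0\ne\V v\in H^1(G)^3}\ \inf_{\V w\in V_h(G)}
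\frac{\en{S^*\V v-\V w}{G}}{\Vert\V v\Vert_{1,G}}
\]
lie below a sufficiently small constant. We show that this implies
Assumption \ref{as:res}. The reason is that piecewise polynomials cannot
approximate a plane wave beyond the usual order; see \cite{Gal} for much more
general lower bounds of this kind.

\begin{lemma}\label{lem:eta}
Under Assumption \ref{as:par}, if $G$ is admissible and $\kappa h$ is
sufficiently small, then $\kappa H(\kappa h)^p\lesssim\eta(V_h(G))$.
\end{lemma}

\begin{proof}
Choose $\varphi\in C_c^\infty(G)$ equal to $1$ on a ball of radius $\sim H$,
with $|D^j\varphi|\lesssim H^{-j}$ for $j\le3$. Put
\[
\V u=\varphi\,e^{\ii\kappa x_1}(0,1,0)^t,\qquad
\V v=k^{-2}\curl(\curl\V u)-\V u .
\]
Both fields have compact support in $G$, so $S^*\V v=\V u$. In
\[
k^2\V v=\big(\curl(\curl\V u)-\kappa^2\V u\big)+\ii\epsilon\V u,
\]
each term of the bracket contains a derivative of $\varphi$. Also
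$\epsilon\lesssim\kappa/H$, because $\alpha\le\beta$. Hence
$\kappa|\V v|+|\nabla\V v|\lesssim H^{-1}$ pointwise, and
$\Vert\V v\Vert_{1,G}\lesssim H^{1/2}$.

Let $\V w\in V_h(G)$. Since $h/H\lesssim\kappa h$ is small, $\varphi=1$ on
$\gtrsim(H/h)^3$ elements $K$. On each of them, the third component of
$\curl(\V u-\V w)$ is $\ii\kappa(e^{\ii\kappa x_1}-q)$ for a polynomial $q$ of
degree at most $p-1$. The element contains a ball of radius $2ps$ with $s\sim h$.
The $p$th difference with step $s$ in $x_1$ annihilates $q$ and multiplies
$e^{\ii\kappa x_1}$ by $(e^{\ii\kappa s}-1)^p$. Taking its $L^2$ norm on the
concentric ball of radius $ps$ gives
\[
(\kappa h)^ph^{3/2}\lesssim\lt{e^{\ii\kappa x_1}-q}{K}.
\]
Summing squares yields $\en{\V u-\V w}{G}\gtrsim\kappa(\kappa h)^pH^{3/2}$.
Division by $\Vert\V v\Vert_{1,G}$ completes the proof.
\end{proof}

\end{document}
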